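# Certifying and Learning Associative Markov Networks within a Logarithmic Factor of the Attack Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

An Associative Markov Network (AMN) labels the nodes of a graph jointly, so deleting edges can change its prediction. We ask how many deletions this takes. For two labels, the answer depends on whether the labels share one edge weight. If they do, we approximate the number within a factor $O(\log N)$ on every $N$-node graph. We also find an attack with $O(\varepsilon^{-2}D\log N)$ deletions that attains a $1-\varepsilon$ fraction of the largest loss attainable with $D$ deletions, which yields a polynomial-time robust learner with a multiplicative guarantee. If the two edge weights differ by any fixed ratio, the number is as hard to approximate as Densest $k$-Subgraph with perfect completeness. Our main tool is an $O(\log N)$-approximation for the budget of network flow interdiction in undirected unit-capacity graphs with protected supplies and demands.

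## 1 INTRODUCTION

Collective classifiers exploit the tendency of linked nodes to share a label. The Associative Markov Network (Taskar et al., 2004) is a standard model of this kind. With two labels its prediction is a minimum cut, and its max-margin training problem is convex. Zhou and Vorobeychik (2020) considered an attacker who may delete $D$ edges. They defined a robust training objective and minimized an upper bound on it, obtained from a linear relaxation of the attack. Their guarantee is additive and grows with the number of edges.

Their model suggests a more basic question: given a trained AMN, how many edges must be deleted before its prediction changes? We call this number the *radius*. The relaxation cannot measure it, because it may spend a budget of one edge on a small fraction of a very large attack. It therefore reports a positive loss for every $D\ge1$ as soon as an attack of any size succeeds.

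The answer turns on a detail of the model. An AMN has one edge weight per label, and we call it *tied* if these weights are equal. We prove the following for two labels.

- **Certification.** The radius of a tied AMN can be approximated within $O(\log N)$ in polynomial time (Corollary 4.6).
- **Attack.** For a tied AMN, we can find $O(\varepsilon^{-2}D\log N)$ deletions that attain a $1-\varepsilon$ fraction of the worst loss at budget $D$ (Theorem 4.8).
- **Learning.** We can find weights whose true objective at budget $D$ is within a factor $1/(1-\varepsilon)$ of the best tied objective at budget $O(\varepsilon^{-2}D\log N)$, up to arbitrarily small additive error (Theorem 4.9). The relaxation can lose a factor $\Omega(N)$ in both the objective and the budget (Proposition 4.10).
- **Hardness.** Under the Almost-Exponential Time Hypothesis, untying the weights or setting $\varepsilon=0$ rules out even a factor $2^{(\log N)^{1-\zeta}}$ in the budget (Theorem 5.2). Under the Small-Set Expansion Hypothesis, the tied radius has no constant-factor approximation (Theorem 5.3).

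The main difficulty is that a successful attack need not disconnect anything. A few deletions can flip a set whose boundary is much larger than $D$, and a tree approximation of the graph distorts that boundary by much more than $D$. We use a linear program to search for such a set. Each fractional solution yields either a set that is profitable to cut off entirely, or a flow of value $O(D)$. The flow in turn yields either an attack or a violated inequality.

**Related Work** Torkamani and Lowd (2013) trained AMNs against changes to node features. Chan and Darwiche (2006) studied how far one parameter can move before the most probable assignment changes. Bojchevski and Günnemann (2019) gave structural certificates for classifiers based on PageRank.

Our core problem is a case of network flow interdiction (Wood, 1993). For the general problem, Burch et al. (2003) gave a pseudoapproximation, and Chestnut and Zenklusen (2017) gave a $2(N-1)$-approximation. Both allow a multiplicative error in the *surviving* flow, so neither detects whether the flow can be reduced at all. Drange et al. (2025) gave exact algorithms for planar and bounded-genus graphs. Logarithmic ratios are known for size-constrained cuts (Räcke, 2008; Zhang, 2014; Duan, 2026), which correspond to attacks that remove an entire boundary. To our knowledge, no polylogarithmic ratio was known for our problem, in which the attacker may remove only part of a boundary.

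We use the round-or-cut method of Carr et al. (2000). The potential argument in Lemma 4.1 is in the style of well-linked decompositions (Chekuri et al., 2005). The use of dense subgraphs to prove inapproximability of interdiction is due to Chestnut and Zenklusen (2017).

## 2 BACKGROUND

Let $\mathcal G=(V,E)$ have $N\ge2$ nodes with features $\mathbf x_i$. Parallel edges are allowed and are listed individually, and all inputs are rational. A binary AMN has weights $\mathbf w=(\mathbf w_n^1,\mathbf w_n^2,w_e^1,w_e^2)$ with $w_e^1,w_e^2\ge0$. It predicts a labeling $\mathbf y\in\{1,2\}^V$ that maximizes

$$s_{\mathbf w}(\mathbf y;\mathcal G)=\sum_{i\in V}\mathbf w_n^{y_i}\cdot\mathbf x_i+\sum_{(i,j)\in E}w_e^{y_i}\,\mathbb 1[y_i=y_j].$$

Fix a reference labeling $\hat{\mathbf y}$ and $\kappa\in\{0,1\}$, and let $\Delta$ be Hamming distance. The loss after deleting $F\subseteq E$, and the worst loss at budget $D$, are

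$$\ell(F)=\max_{\mathbf y}\big\{\kappa\Delta(\hat{\mathbf y},\mathbf y)+s_{\mathbf w}(\mathbf y;\mathcal G-F)-s_{\mathbf w}(\hat{\mathbf y};\mathcal G-F)\big\},\qquad L(D)=\max_{|F|\le D}\ell(F).\tag{1}$$

One minimum cut computes $\ell(F)$. For $\kappa=1$ and $C>0$, the robust objective of Zhou and Vorobeychik (2020) is

$$J_D(\mathbf w)=\tfrac12\|\mathbf w\|^2+C\,L(D).$$

Their relaxation $\hat L(D)\ge L(D)$ uses fractional label indicators $y_i^a$ and edge-survival variables $e_{ij}\in[0,1]$ with $\sum(1-e_{ij})\le D$. It replaces each product $y_i^ay_j^ae_{ij}$ by the minimum of its factors.

We use three classical results. In a graph with capacities, let $\partial\mathcal P$ be the sum, over the parts of a partition $\mathcal P$, of the capacity leaving the part. For a semimetric $d$, let $\operatorname{cost}(d)=\sum_{uv}\operatorname{cap}(uv)\,d(u,v)$.

**Fact 2.1** (Räcke, 2008). *Let $c$ be the cut function of a multigraph on $V$. In polynomial time one can compute a distribution over polynomially many trees $T$ whose nodes include $V$. Their capacities are polynomially bounded integers, and their cut functions satisfy*

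$$c(U\cap V)\le c_T(U)\ \text{ for all }T,U,\qquad \mathbb E_T\min_{U\cap V=S}c_T(U)\le\beta\,c(S)\ \text{ for all }S\subseteq V,$$

*where $\beta=O(\log N)$.*

For a disconnected graph, we couple the distributions of its components, keeping polynomial support, and join their trees by edges of capacity zero. On each tree, dynamic programming over the value of $c_T$ maximizes any linear function of $U$ subject to an upper bound on $c_T(U)$. We may also require that $U$ contain a given node.

**Fact 2.2** (Fakcharoenphol et al., 2004, deterministic form). *Given a graph with capacities on $n$ nodes, a semimetric $d\le1$ and an integer $j_0$, one can compute partitions $\mathcal P_1,\dots,\mathcal P_{j_0}$ in time polynomial in the input and $j_0$. The parts of $\mathcal P_j$ have diameter at most $4^{-j}$, and $\sum_j4^{-j}\partial\mathcal P_j\le O(\log n)\operatorname{cost}(d)$.*

**Fact 2.3** (Gomory and Hu, 1961). *In polynomial time one can compute a tree on the nodes of a graph with capacities such that removing any tree edge $uv$ gives the two sides of a minimum $u$–$v$ cut.*

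The values of these cuts sum to at most the total weighted degree. To see this, root the tree and bound each value by the degree of the edge's lower endpoint.

## 3 CERTIFYING AN AMN

### 3.1 MODEL

The *radius* is $r=\min\{D:L(D)>0\}$, or $\infty$ if no such $D$ exists. If $\kappa=0$ and $\hat{\mathbf y}$ is the prediction, it is the least number of deletions after which $\hat{\mathbf y}$ is no longer optimal. If $\kappa=1$, it is the least number that violates a margin constraint.

Suppose that $w_e^1=w_e^2=\omega$. Deletions have no effect when $\omega=0$, so assume $\omega>0$ and measure losses in units of $\omega$. Represent $\mathbf y$ by the set $S$ on which it differs from $\hat{\mathbf y}$.

Call an edge *agreeing* if its ends have the same reference label. An agreeing edge contributes $-1$ to (1) if exactly one end is in $S$, and $0$ otherwise. A disagreeing edge contributes $+1$ or $0$ in the same two cases. Deleting a disagreeing edge therefore never increases the loss, and we consider only sets $F$ of agreeing edges.

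Let $G$ be the graph of agreeing edges, $\delta(S)$ the boundary of $S$ in $G$, and $c(S)=|\delta(S)|$. Let $h(S)$ be twice the number of disagreeing edges with both ends in $S$. Define

$$\theta_i=\frac{\kappa+(\mathbf w_n^{3-\hat y_i}-\mathbf w_n^{\hat y_i})\cdot\mathbf x_i}{\omega}+\#\{\text{disagreeing edges at }i\},$$

and write $\theta(S)=\sum_{i\in S}\theta_i$. Then

$$\ell(F)=\max_S\{\theta(S)-|\delta(S)\setminus F|-h(S)\}.\tag{2}$$

We first study the problem without $h$:

$$\varphi(F)=\max_S\{\theta(S)-|\delta(S)\setminus F|\},\qquad \Phi(D)=\max_{|F|\le D}\varphi(F)=\max_S\{\theta(S)-(c(S)-D)_+\}.$$

The objective defining $\varphi$ is a sum over the two reference classes, and $h$ vanishes on subsets of one class. Hence

$$\varphi(F)/2\le\ell(F)\le\varphi(F).\tag{3}$$

There is also a flow interpretation. Regard each positive $\theta_i$ as a supply, each negative $\theta_i$ as a sink of capacity $-\theta_i$, and each edge as having unit capacity. By the max-flow min-cut theorem, $\varphi(F)$ is the amount of supply that cannot be delivered in $G-F$.

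### 3.2 APPROXIMATE SOLUTION

Until Corollary 4.6, $G$ may be any multigraph and $\theta$ any vector. Call $(G,\theta)$ *normalized* if $\varphi(\emptyset)=0$, that is, if

$$f(S):=c(S)-\theta(S)\ge0\quad\text{for all }S\subseteq V.$$

Theorem 4.5 reduces the general case to this one. Fix a normalized instance and an integer $D\ge1$, and put $k=6D$. Note that $0\le\Phi(D)\le D$.

Deliver all the supply by a flow, and let $\sigma_i\ge0$ be the unused sink capacity at $i$. The net flow out of $S$ is $\theta(S)+\sigma(S)$, so $|\theta(S)+\sigma(S)|\le c(S)$. Form $G^+$ on $V^+=V\cup\{t\}$ by joining each $i$ to a new node $t$ with capacity $\sigma_i$. Its cut function is $c^+(S)=c(S)+\sigma(S)$ for $S\subseteq V$, and

$$\sigma(S)\le f(S),\qquad|\theta(S)|\le c^+(S).\tag{4}$$

Call a pair of disjoint nonempty sets $A,B\subseteq V^+$ *linked* if $G^+$ carries a flow of value $k$ from $A$ to $B$. For each linked pair, fix such a flow by a deterministic polynomial-time rule. Let $\mu$ and $\nu$ be the probability distributions of its origins in $A$ and its destinations in $B$, and put $b=k(\mu-\nu)$. Then

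$$b(S)\le\min\{k,c^+(S)\}.$$

The pair *succeeds* if $\max_{S\subseteq V}\{b(S)-2f(S)\}\ge D$, and *fails* otherwise. One minimum cut decides which.

Our linear program has a variable $z_u\in[0,1]$ for each $u\in V^+$ and a semimetric $d\le1$ on $V^+$. With cost measured in $G^+$, the constraints are

$$z_t=0,\qquad|z_u-z_v|\le d(u,v)\quad\text{for all }u,v,\tag{5}$$

$$\theta\cdot z\ge1,\qquad\operatorname{cost}(d)\le3\,\theta\cdot z,\tag{6}$$

$$\mu\cdot z-\nu\cdot z\le\mathbb E_{u,v\sim\mu}\,d(u,v)+\mathbb E_{u,v\sim\nu}\,d(u,v)\quad\text{for every failing pair.}\tag{7}$$

In (7), $u$ and $v$ are drawn independently. Let $\mathcal Z$ be the resulting polytope. The *point of* a set $S\subseteq V$ is given by $z=\mathbb 1_S$ and $d(u,v)=|z_u-z_v|$. We will run the ellipsoid method on $\mathcal Z$ with a routine that either separates the current point or extracts an attack from it.

## 4 BOUND ANALYSIS

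We first show how to decompose a fractional point into small cuts. We then approximate the radius and the loss, and finally transfer the guarantee to the learner.

### 4.1 DECOMPOSING FRACTIONAL SOLUTIONS

Contracting the parts of a partition can destroy small cuts. The first lemma repairs this at a constant cost.

**Lemma 4.1.** *Given a partition $\mathcal P$ of $V^+$, one can compute in polynomial time a refinement $\mathcal Q$ with $\partial\mathcal Q\le2\,\partial\mathcal P$ and the following property. Any two parts of $\mathcal Q$ that are not linked are separated by a union of parts whose cut capacity is at most $4k$.*

*Proof.* Start with $\mathcal Q=\mathcal P$ and an auxiliary partition $\mathcal R=\{V^+\}$. While two parts $A,B$ violate the property, choose a cut $Z$ of capacity less than $k$ that contains $A$ and avoids $B$. Split every part of $\mathcal Q$ and of $\mathcal R$ along $Z$.

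In each round $c^+(A),c^+(B)>4k$, since otherwise $A$ or $B$ would itself be the required union. Also, $A$ and $B$ lie in one part of $\mathcal R$, since otherwise an earlier $Z$ would be the required union. Thus $\mathcal R$ gains a part in each round, and there are at most $N$ rounds.

Let the *load* of a node be the capacity of its edges that leave its part of $\mathcal Q$. Consider the potential

$$\Pi=\sum_{X\in\mathcal R}(\operatorname{load}(X)-4k)_+ .$$

First split $\mathcal R$ with the loads held fixed. No split increases $\Pi$. The split separating $A$ from $B$ decreases it by $4k$, because both sides have load above $4k$. Next split $\mathcal Q$. This raises the total load, which equals $\partial\mathcal Q$, by at most $2k$.

Each round therefore lowers $\Pi$ by at least $2k$ and raises $\partial\mathcal Q$ by at most $2k$. Initially $\Pi\le\partial\mathcal P$, and $\Pi$ is never negative. ∎

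A *piece* is a set $K=K_0\setminus(K_1\cup\dots\cup K_m)$, given with this representation, where $m\ge0$, the sets $K_1,\dots,K_m$ are disjoint subsets of $K_0\subseteq V$, and $c^+(K_i)\le4k$ for all $0\le i\le m$. Its *price* is $\pi(K)=\sum_{i=0}^mc^+(K_i)$. Note that $c(K)\le\pi(K)$.

**Lemma 4.2.** *There is $\gamma=O(\log N)$ such that, given $z\in[0,1]^{V^+}$ and a semimetric $d\le1$ satisfying (5), one can find in polynomial time either*

1. *a linked pair with $\min_Az-\max_Bz>\operatorname{diam}A+\operatorname{diam}B$, or*
2. *pieces $K$ and coefficients $a_K>0$ with $z=\sum_Ka_K\mathbb 1_K$ and $\sum_Ka_K\pi(K)\le\gamma\operatorname{cost}(d)$.*

*Proof.* Choose $j_0$, polynomial in the input length, such that distinct values of $z$ differ by more than $4\cdot4^{-j_0}$. Take the partitions $\mathcal P_j$ of Fact 2.2. Put $\mathcal Q_0=\{V^+\}$, and obtain $\mathcal Q_j$ by applying Lemma 4.1 to the common refinement of $\mathcal Q_{j-1}$ and $\mathcal P_j$. Then $\partial\mathcal Q_j\le2\partial\mathcal Q_{j-1}+2\partial\mathcal P_j$. Multiplying by $4^{-j}$, summing and rearranging gives

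$$\sum_j4^{-j}\partial\mathcal Q_j\le4\sum_j4^{-j}\partial\mathcal P_j\le O(\log N)\operatorname{cost}(d).\tag{8}$$

If two parts of some $\mathcal Q_j$ satisfy alternative 1, return them. Assume that none do.

Write $u\sim_jv$ if no union of parts of $\mathcal Q_j$ with capacity at most $4k$ separates $u$ from $v$. This is an equivalence relation, computable by minimum cuts, and $\sim_j$ refines $\sim_{j-1}$. We claim that

$$u\sim_jv\quad\Longrightarrow\quad|z_u-z_v|\le4\cdot4^{-j}.\tag{9}$$

This is immediate if $u$ and $v$ share a part. Otherwise their parts $A\ni u$ and $B\ni v$ are linked, by Lemma 4.1. Hence $\min_Az-\max_Bz\le2\cdot4^{-j}$. Since $z$ varies by at most $4^{-j}$ on each part, $z_u-z_v\le4\cdot4^{-j}$. Exchanging $u$ and $v$ proves (9).

Let $z^j(v)$ be the minimum of $z$ on the $\sim_j$-class of $v$. Then $z^0=0$ and $z^{j_0}=z$. The difference $g_j=z^j-z^{j-1}$ vanishes at $t$ and is constant on $\sim_j$-classes. By (9), it takes values in $[0,16\cdot4^{-j}]$. Thus

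$$z=\sum_{j=1}^{j_0}\int_0^{16\cdot4^{-j}}\mathbb 1_{\{g_j>s\}}\,ds.\tag{10}$$

Contract each part of $\mathcal Q_j$, and root a Gomory–Hu tree of the contracted graph at the part containing $t$. A level set $\{g_j>s\}$ is a set of tree nodes that avoids the root. Every tree edge leaving it joins inequivalent parts, so its cut has capacity at most $4k$.

Each connected component of the level set in the tree is therefore a piece. Take $K_0$ to be the subtree of its top node, and $K_1,\dots,K_m$ to be the subtrees hanging directly below the component. No tree edge borders two components, so the prices sum to at most $\partial\mathcal Q_j$.

Each $g_j$ has at most $N$ distinct nonempty level sets. Substituting their pieces into (10) and applying (8) gives alternative 2. ∎

### 4.2 APPROXIMATING THE RADIUS

The next lemma shows that a linked pair is useful whether it succeeds or fails.

**Lemma 4.3.** *If a linked pair succeeds, one can find $F$ with $|F|\le4D$ and $\varphi(F)\ge D$. If it fails, its inequality (7) holds at the point of every $S$ with $f(S)\le D$.*

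*Proof.* Suppose that $b(S)-2f(S)\ge D$. By (4), $c(S)\ge b(S)-\sigma(S)\ge b(S)-f(S)$, so $\theta(S)=c(S)-f(S)\ge D$. Also $f(S)\le(k-D)/2<3D$. Deleting $\min\{4D,c(S)\}$ edges of $\delta(S)$ gives

$$\varphi(F)\ge\min\{4D-f(S),\ \theta(S)\}\ge D.$$

Now suppose that the pair fails and $f(S)\le D$. Then $b(S)<3D$, so $p=\mu(S)$ and $q=\nu(S)$ satisfy $p-q<1/2$. At the point of $S$, inequality (7) reads $p-q\le2p(1-p)+2q(1-q)$. This is clear if $p\le q$. Otherwise,

$$p(1-p)+q(1-q)\ge(p-q)(1-p)+q(p-q)=(p-q)\big(1-(p-q)\big)\ge\frac{p-q}2.\qquad∎$$

Together, Lemmas 4.2 and 4.3 let us either finish the attack or make progress at a logarithmic price.

**Lemma 4.4.** *There is $\alpha=O(\log N)$ such that, on a normalized instance, one can find in polynomial time either*

- *(a) a set $K$ with $0<\theta(K)\le D$ and $c(K)\le\alpha\,\theta(K)$, or*
- *(b) an edge set $F$ with $|F|\le\alpha D$ and $\varphi(F)\ge\Phi(D)$.*

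*Proof.* Run the ellipsoid method on $\mathcal Z$. At a query point, first check the polynomially many constraints other than (7), and return any that is violated. If they all hold, apply Lemma 4.2 and proceed as follows.

- If it returns a failing pair, that pair's inequality (7) is violated, and we return it.
- If it returns a succeeding pair, we stop with (b), by Lemma 4.3.
- If it returns a decomposition, we stop and use it below.

The inequalities defining $\mathcal Z$ have polynomial encoding length. Hence, in polynomial time, we either stop or learn that $\mathcal Z$ is empty (Grötschel et al., 1988).

*Suppose that $\mathcal Z$ is empty.* Let $S^*$ attain $\Phi(D)$. If $c(S^*)>2D$, then $f(S^*)=D-\Phi(D)\le D$, and so $\theta(S^*)>D\ge1$. By (4),

$$c^+(S^*)\le\theta(S^*)+2f(S^*)\le3\theta(S^*).$$

With Lemma 4.3, this puts the point of $S^*$ in $\mathcal Z$, a contradiction. Hence $c(S^*)\le2D$. Dynamic programming on the trees of Fact 2.1 now finds $S$ with $c(S)\le2\beta D$ and $\theta(S)\ge\theta(S^*)\ge\Phi(D)$. Return $F=\delta(S)$.

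*Suppose that we obtain a decomposition.* Put $\eta=3\gamma$. By (6),

$$\sum_Ka_K\pi(K)\le\eta\sum_Ka_K\theta(K),\qquad\sum_Ka_K\theta(K)>0.$$

So some piece has $\theta(K)>0$ and $\pi(K)\le\eta\,\theta(K)$. If $\theta(K)\le D$, we have (a). If $D<\theta(K)\le9k$, then $F=\delta(K)$ gives (b).

It remains to trim a piece with $\theta(K)>9k$. By (4), $|\theta(K_i)|\le4k$ for all $i$. Let $I$ be the set of indices $i\ge1$ for which $u_i=-\theta(K_i)$ is positive. Then

$$\sum_{i\in I}u_i\ge\theta(K)-4k\ge\max\{5k,\theta(K)/2\},\qquad\text{so}\qquad\sum_{i\in I}c^+(K_i)\le2\eta\sum_{i\in I}u_i.$$

Order $I$ by increasing $c^+(K_i)/u_i$, and take the shortest prefix whose $u_i$ sum to at least $5k$. That sum is at most $9k$, so the capacities in the prefix sum to at most $18\eta k$. Remove only these sets from $K_0$. The resulting set $K'$ has $\theta(K')\ge k\ge D$ and $c(K')\le(4+18\eta)k$, so $F=\delta(K')$ gives (b).

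All cases are covered by $\alpha=\max\{2\beta,\ 6(4+18\eta)\}$. ∎

**Theorem 4.5.** *For every multigraph $G$, vector $\theta$ and integer $D\ge0$, one can find in polynomial time an edge set $F$ with $|F|\le3\alpha D=O(D\log N)$ and $\varphi(F)\ge\Phi(D)$.*

*Proof.* Start with $F=\emptyset$. Stop whenever $\varphi(F)\ge\varphi(\emptyset)+D$, since the right side is at least $\Phi(D)$. Otherwise compute a set $S_0$ attaining $\varphi(F)$ and perform one round as follows.

If $S_0$ has a boundary edge in $G-F$, add that edge to $F$. This raises $\varphi(F)$ by one, and we credit the round with $1$.

Otherwise $S_0$ is a union of components of $G-F$. Let $\theta'$ equal $-\theta$ on $S_0$ and $\theta$ elsewhere. For every $S$, the sets $S$ and $S\triangle S_0$ have the same boundary in $G-F$, and $\theta(S\triangle S_0)=\theta(S_0)+\theta'(S)$. So $(G-F,\theta')$ is normalized, and its value after deleting $F'$ is $\varphi(F\cup F')-\varphi(F)$. Apply Lemma 4.4 to it.

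In case (b), add the returned edges to $F$ and stop. The result is at least as good as adding any $D$ edges to $F$. Since $\varphi$ is monotone, its value is at least $\Phi(D)$.

In case (a), add the boundary of $K$ to $F$. This boundary is nonempty, because the instance is normalized. The value $\varphi(F)$ rises by at least $\theta'(K)$, and we credit the round with $\theta'(K)$.

Every credited round deletes an edge, so there are at most $|E|+1$ rounds. Each credit is at most $D$, and the total credit before any round is less than $D$. The credited rounds therefore delete at most $2\alpha D$ edges. A final round of type (b) deletes at most $\alpha D$. ∎

**Corollary 4.6.** *For a tied binary AMN, one can in polynomial time either report correctly that $r=\infty$, or find $D$ and $F$ with $\ell(F)>0$ and $D\le r\le|F|\le3\alpha D$.*

*Proof.* By (3), $\ell(F)>0$ exactly when $\varphi(F)>0$. Run Theorem 4.5 for $D=0,1,\dots,|E|$, and stop at the first output with $\varphi(F)>0$. An output of value zero at budget $D'$ proves that $L(D')=0$. ∎

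### 4.3 APPROXIMATING THE LOSS

Theorem 4.5 and (3) give an attack of loss at least $L(D)/2$. To improve the factor, we must account for $h$. We do so by a Lagrangian relaxation on a tree, after excluding the nodes that would make the relaxation weak.

Fix a tree $T$ from Fact 2.1 and numbers $\Lambda>0$ and $R\ge6\Lambda$. For a set $U$ of tree nodes, evaluate $\theta$ and $h$ on $U\cap V$. Call a tree node *viable* if it belongs to some set $W$ with $c_T(W)\le\Lambda$ and $\theta(W)\ge0$. Let $\mathcal U$ be the family of sets of viable nodes that cut no tree edge of capacity above $\Lambda$. Every such set $W$ lies in $\mathcal U$. Put

$$M=\max\{\theta(U):c_T(U)\le R\}\ge0.$$

Both $M$ and the viable nodes can be computed by dynamic programming.

**Lemma 4.7.** *Every $U\in\mathcal U$ with $c_T(U)\ge R/3$ satisfies*

$$\theta(U)\le M\,\frac{c_T(U)-\Lambda}{R/3-\Lambda}\le\frac{6M}{R}\,c_T(U).$$

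*Proof.* The second inequality follows from $R\ge6\Lambda$. We prove the first by induction on the integer $\chi=c_T(U)$. It is clear when $\chi\le R$, so let $\chi>R$.

Weight each edge cut by $U$ with its capacity, and every other edge with zero. Root $T$, and choose a deepest node $u$ whose descendant edges weigh at least $\chi/3$. Each branch below $u$ weighs less than $\chi/3+\Lambda\le2\chi/3$. Some collection of these branches therefore weighs between $\chi/3$ and $2\chi/3$. This splits $T$ into subtrees $T_1,T_2$ that share only $u$, each with weight in that range.

If $u\in U$, let $W$ witness that $u$ is viable. Otherwise let $W=\emptyset$. In both cases $U$ and $W$ agree at $u$. Let $X_1$ agree with $U$ on $T_1$ and with $W$ on $T_2$, and define $X_2$ in the opposite way. Then $X_1,X_2\in\mathcal U$, and

$$R/3\le c_T(X_i)\le2\chi/3+\Lambda<\chi\qquad(i=1,2).$$

Moreover,

$$\theta(X_1)+\theta(X_2)=\theta(U)+\theta(W)\ge\theta(U),\qquad\sum_{i=1}^2\big(c_T(X_i)-\Lambda\big)\le\chi-\Lambda.$$

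Adding the inductive bounds for $X_1$ and $X_2$ proves the claim. ∎

**Theorem 4.8.** *For a tied binary AMN, a budget $D$ and $\varepsilon\in(0,1)$, one can find in polynomial time a set $F$ with $\ell(F)\ge(1-\varepsilon)L(D)$ and $|F|\le D_\varepsilon$. Here $D_\varepsilon=O(\varepsilon^{-2}D\log N)$ depends only on $D$, $N$ and $\varepsilon$.*

*Proof.* Assume $D\ge1$, and put $D'=\lceil3D/\varepsilon\rceil$, $\Lambda=\beta D'$ and $R=14\Lambda/\varepsilon$. Return the best of the following candidates:

1. the empty set;
2. the output of Theorem 4.5 at budget $D'$;
3. for each tree, $\delta(U\cap V)$, where $U$ attains $M$;
4. for each tree, $\delta(U\cap V)$, where $U$ maximizes $\theta(U)-h(U)-(7M/R)\,c_T(U)$ over $\mathcal U$, provided that $c_T(U)\le R$.

Each candidate has at most $D_\varepsilon=\lceil\max\{3\alpha D',R\}\rceil$ edges.

The maximization in item 4 is a minimum cut problem. To see this, complement the indicator variables on the trees of the components with reference label 2. Each term of $h$ becomes a directed cut term, while tree edges of positive capacity remain undirected cut terms. Membership in $\mathcal U$ only fixes or identifies variables.

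Let $\tau=L(D)$, which we may assume is positive. By (2), $\tau\le L(0)+D$. If $L(0)\ge D/\varepsilon$, the first candidate suffices. Otherwise $D'\ge\tau+D$. Choose $S^*$ with

$$\theta(S^*)-(c(S^*)-D)_+-h(S^*)=\tau.$$

If $c(S^*)\ge D'$, then $\Phi(D')\ge\tau-D+D'\ge2\tau$. By (3), the second candidate suffices.

If $c(S^*)<D'$, some tree has a set $U^*$ with $U^*\cap V=S^*$ and $c_T(U^*)\le\Lambda$. Since $\theta(U^*)-h(U^*)\ge\tau$, we have $U^*\in\mathcal U$ and $M\ge\tau>0$. If $M\ge2\tau$, the third candidate suffices, again by (3).

Otherwise the maximum in item 4 is at least

$$\tau-\frac{7M\Lambda}{R}=\tau-\frac{\varepsilon M}{2}\ge(1-\varepsilon)\tau.$$

By Lemma 4.7, every $U\in\mathcal U$ with $c_T(U)>R$ has a negative objective. The maximizer therefore has $c_T(U)\le R$. Deleting its boundary gives a loss of at least $\theta(U)-h(U)\ge(1-\varepsilon)\tau$. ∎

### 4.4 BOUNDING THE LEARNER'S OBJECTIVE

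We return to the original units and take $\kappa=1$. Let $\mathrm{OPT}(D)$ be the minimum of $J_D$ over tied weights. The attack of Theorem 4.8 serves as an approximate separation oracle for learning.

**Theorem 4.9.** *Given $\varepsilon,\xi\in(0,1)$, one can find tied weights $\mathbf w$ with*

$$J_D(\mathbf w)\le\frac{\mathrm{OPT}(D_\varepsilon)+\xi}{1-\varepsilon}$$

*in time polynomial in the input length, $1/\varepsilon$ and $\log(1/\xi)$.*

*Proof.* Let $\Omega$ be the set of tied weights with $J_{D_\varepsilon}\le\mathrm{OPT}(D_\varepsilon)+\xi$. Since $J_{D_\varepsilon}(0)=CN$, it lies in the ball of radius $\sqrt{2CN+2}$. On a neighborhood of that ball, $J_{D_\varepsilon}$ has a Lipschitz constant of polynomial encoding length. So $\Omega$ contains a ball of the tied subspace whose radius has encoding length polynomial in the input and $\log(1/\xi)$.

Run the central-cut ellipsoid method in this subspace. At a center with $\omega<0$, cut using $\omega\ge0$. At any other center $\mathbf w_j$, apply Theorem 4.8 and compute a labeling that attains $\ell(F)$. For this fixed attack and labeling, the expression in (1) is an affine function $a_j(\mathbf w)$. The convex function $q_j(\mathbf w)=\frac12\|\mathbf w\|^2+Ca_j(\mathbf w)$ satisfies

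$$q_j\le J_{D_\varepsilon}\quad\text{everywhere},\qquad q_j(\mathbf w_j)\ge(1-\varepsilon)J_D(\mathbf w_j).$$

Cut using the gradient of $q_j$ at $\mathbf w_j$, or stop if it vanishes.

If $q_j(\mathbf w_j)>\mathrm{OPT}(D_\varepsilon)+\xi$, then $q_j<q_j(\mathbf w_j)$ throughout $\Omega$. In that case the gradient is nonzero and the cut retains $\Omega$. By the volume bound, this cannot continue beyond a polynomial number of steps. After that many steps, return the center with the smallest $q_j(\mathbf w_j)$. ∎

The relaxed objective $\frac12\|\mathbf w\|^2+C\hat L(D)$ admits no comparable guarantee.

**Proposition 4.10.** *For every even $m\ge2$, there is an instance with $N=2m+2$ and $C=m^2$ on which the minimizer $\hat{\mathbf w}$ of the relaxed objective at $D=1$ has $J_1(\hat{\mathbf w})\ge m$, while $\mathrm{OPT}(m/2)\le2$.*

*Proof.* Take one star with $m$ leaves for each label. The centers have feature $0$. Leaves with label 1 have feature $1$, and leaves with label 2 have feature $-1$. By symmetry and strict convexity, $\hat{\mathbf w}$ has the form $(u,-u,\omega,\omega)$. For such weights, flipping a leaf contributes $1-2u$ and flipping a center contributes $1$, before edge terms.

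The choice $u=1$, $\omega=2/m$ has $L(m/2)=0$. Hence $\mathrm{OPT}(m/2)\le2$.

Put $u_0=(m+1)/(2m)$. At $u=u_0$ and $\omega=1/m$ we have $L(0)=0$. For two labels $\hat L(0)=L(0)$ (Taskar et al., 2004), so $\hat L(1)\le\hat L(0)+\omega=1/m$. The relaxed optimum is therefore at most $u_0^2+m^{-2}+m$.

For a lower bound, consider the following mixture, which is feasible in the relaxation. With probability $1/m$, delete all edges of the first star and flip its center. Always flip the whole second star if $u<u_0$. This gives $\hat L(1)\ge1/m+2m(u_0-u)_+$. Since $u^2+2Cm(u_0-u)_+\ge u_0^2$, the relaxed objective is at least $u_0^2+\omega^2+m$.

Thus $\hat{\mathbf w}$ has $\omega\le1/m$. Deleting one edge and flipping its center gives $L(1)\ge1-(m-1)\omega\ge1/m$, so $J_1(\hat{\mathbf w})\ge m$. ∎

## 5 HARDNESS

We now show that the tied weights, the factor $1-\varepsilon$ and a superconstant factor in the budget are each needed in the attack and certification results. Scalar features can realize arbitrary node scores, so we specify those scores directly. The constructions work for either value of $\kappa$.

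The *Almost-Exponential Time Hypothesis* (Almost-ETH) states that, for every constant $\zeta>0$, 3SAT on $n$ variables cannot be solved in time $O(2^{n^{1-\zeta}})$. Manurangsi (2026, Theorem 1) proved the following consequence. For every $\zeta\in(0,1)$ and $g=2^{(\log n)^{1-\zeta}}$, no polynomial-time algorithm, given an $n$-node graph $H$ and an integer $k$, distinguishes between these cases:

- **Yes:** $H$ has a $k$-clique.
- **No:** every set of $k$ nodes spans at most $\binom k2/g$ edges.

We may assume $k\ge2$ and $g\ge4$. Let $e(S)$ count the edges of $H$ inside $S$, and put $q=(k-1)/4$. A $k$-clique satisfies $e(S)>q|S|$.

**Lemma 5.1.** *In the No case, $e(S)>q|S|$ implies $|S|\ge gk/4$.*

*Proof.* From $e(S)\le\binom{|S|}2$ we get $|S|>k/2$. Hence $e(S)>\binom k2/4$, which forces $|S|>k$. Averaging over the $k$-subsets of $S$ gives $e(S)\le\binom{|S|}2/g$. Therefore $|S|>2qg\ge gk/4$. ∎

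**Theorem 5.2.** *Assume Almost-ETH, fix $\zeta\in(0,1)$, and let $\Gamma=2^{(\log N)^{1-\zeta}}$.*

- *(a) For any fixed positive weights $w_e^1\ne w_e^2$, the radius cannot be approximated within $\Gamma$ in polynomial time.*
- *(b) For tied weights, no polynomial-time algorithm always finds $F$ with $|F|\le\Gamma D$ and $\ell(F)\ge L(D)$.*

*Proof.* (a) After scaling and renaming the labels, $w_e^1=1$ and $w_e^2=1+\rho$ with $\rho>0$. Add $m=\lceil2\rho n^2\rceil+n$ anchor nodes to $H$, each adjacent to every node of $H$. All reference labels are 1. Flipping a node of $H$ costs $\rho q$, and flipping an anchor costs so much that no maximizer does it. After deleting $F$, the gain from flipping $S\subseteq V(H)$ is

$$\rho\,|E(H[S])\setminus F|-\rho q|S|-|\delta(S)\setminus F|.$$

In the Yes case, deleting the boundary of the clique makes the gain positive. So $r\le k(m+n)\le2km$.

In the No case, a positive gain requires both $e(S)>q|S|$ and $|\delta(S)\setminus F|<\rho n^2\le m/2$. Since $|\delta(S)|\ge m|S|$, Lemma 5.1 gives $|F|\ge m|S|/2\ge gkm/8$.

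(b) Take $\omega=1$ and $m=4n^2$ anchors, attached as before. Subdivide each edge of $H$ by a node with reference label 2. Set $\theta=2$ at the subdivision nodes and $\theta_v=2\deg_H(v)-2q$ at each $v\in V(H)$.

Fix the flipped set $S\subseteq V(H)$, with indicator $z$. In (2), the best choice for the node subdividing $uv$ contributes

$$\max\{0,\ 2-2z_u-2z_v\}=2(1-z_u)(1-z_v).$$

The total value is therefore

$$2|E(H)|+2\big(e(S)-q|S|\big)-|\delta(S)\setminus F|,$$

where $\delta(S)$ consists of $m|S|$ anchor edges. In the Yes case, $L(km)>2|E(H)|$. In the No case, $\ell(F)>2|E(H)|$ requires $|F|\ge gkm/8$, as in part (a).

Both constructions have $N=O(n^2)$ and a gap of at least $g/16$. Taking $g=2^{(\log n)^{1-\zeta/2}}$ makes this gap exceed $\Gamma$ for large $n$. ∎

The *Small-Set Expansion Hypothesis* (Raghavendra and Steurer, 2010) concerns $\varrho$-regular graphs $H$ on $n$ nodes, with cut function $c_H$. It states that for every $\eta>0$ there is $\delta>0$ such that, with $s=\delta n$, it is NP-hard to distinguish between these cases:

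- **Yes:** some set of $s$ nodes has $c_H\le\eta\varrho s$.
- **No:** every set of $s$ nodes has $c_H\ge(1-\eta)\varrho s$.

**Theorem 5.3.** *Under the Small-Set Expansion Hypothesis, approximating the radius of a tied binary AMN within any constant factor is NP-hard.*

*Proof.* Take $1/\eta$ integral and $s\ge2$. Replace each edge of $H$ by $1/\eta$ copies, and join a new node $o$ to every node by $\varrho$ edges. Let $\omega=1$, and let all reference labels be 1. Set $\theta_v=-1/(2n)$ on $V(H)$ and $\theta_o=(n-s+\frac12)/(2n)$.

Every set has $\theta(S)<1$, so a successful attack must delete its entire boundary. Moreover, $\theta(S)>0$ exactly when $o\in S$ and $X=V(H)\setminus S$ has at least $s$ nodes. Hence

$$r=\min_{|X|\ge s}\big\{c_H(X)/\eta+\varrho|X|\big\}.$$

In the Yes case, $r\le2\varrho s$.

In the No case, a set with $|X|>s/(4\eta)$ costs at least $\varrho s/(4\eta)$. If $s\le|X|\le s/(4\eta)$, averaging over its $s$-subsets gives

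$$2e(X)\le\eta\varrho|X|\,\frac{|X|-1}{s-1}\le\frac{\varrho|X|}2,$$

so $c_H(X)/\eta\ge\varrho s/(2\eta)$. The gap is at least $1/(8\eta)$, and $\eta$ is arbitrary. ∎

## 6 CONCLUSION

When the two labels of an AMN share an edge weight, its robustness to deletions can be certified within a logarithmic factor. The true robust objective can then be minimized to any relative accuracy, measured against a logarithmically larger budget. With label-specific weights, inference remains a minimum cut, but certification is as hard as finding dense subgraphs.

Our algorithms use the ellipsoid method, and we make no claim about their practical speed. The results do not cover edge additions or more than two labels, and the lower bounds concern attack and certification rather than learning. The best approximation ratio for the tied radius remains open between the conditional lower bound of Theorem 5.3 and $O(\log N)$.
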